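# The exact worst-case convergence factor of the vector epsilon algorithm for linear iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sidi and Bridger analyzed four vector extrapolation methods for linear iterations with defective matrices. Wynn's vector epsilon algorithm (VEA) was not among them. We determine its exact worst-case rate, as the order tends to infinity, for iterations $x_{m+1}=Ax_m+b$ in Hilbert space with $A$ bounded and $I-A$ invertible. Let $K$ be a compact set that is symmetric about the real axis, has connected complement, and does not contain $1$. Among operators whose spectrum lies in $K$ apart from a countable set, the largest asymptotic factor per iterate is $\exp(-\inf w(1))$. Here $w$ ranges over the symmetric harmonic functions outside $K$, with a logarithmic pole at infinity, for which both $w$ and $|w|$ continue subharmonically across $K$. This factor can exceed $1$, although that of reduced rank extrapolation is always less than $1$. Matrices with two Jordan blocks already show the effect. We also prove stability and error bounds for every fixed order, without a spectral gap. All results are for exact arithmetic.

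## 1. Introduction

Let $H$ be a complex Hilbert space of finite or infinite dimension, with inner product conjugate-linear in its first argument. Real spaces are covered by complexification. Throughout, $A$ is a bounded operator on $H$ whose spectrum $\sigma(A)$ does not contain $1$, and

$$x_{m+1}=Ax_m+b,\qquad m=0,1,\dots. \tag{1.1}$$

The vector $s=(I-A)^{-1}b$ is the limit or anti-limit of this sequence. We write

$$r(x)=b+Ax-x=(A-I)(x-s),\qquad u_m=r(x_m)=A^mu_0,$$

$$\alpha=\|A\|,\qquad \beta=\|(I-A)^{-1}\|,\qquad R(z)=(zI-A)^{-1}.$$

The norms of $r(x)$ and $x-s$ are comparable, so rates may be stated for either.

The vector epsilon algorithm (VEA) of Wynn [17] is defined by $\varepsilon_{-1}^{(n)}=0$, $\varepsilon_0^{(n)}=x_n$, and

$$\varepsilon_{j+1}^{(n)}=\varepsilon_{j-1}^{(n+1)}+\frac{\varepsilon_j^{(n+1)}-\varepsilon_j^{(n)}}{\|\varepsilon_j^{(n+1)}-\varepsilon_j^{(n)}\|^2}. \tag{1.2}$$

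In $\mathbb C^M$ the numerator is usually conjugated, which changes only the entries with odd $j$. We say that an entry *exists* if it can be computed without division by zero. The approximation to $s$ is $\varepsilon_{2k}^{(n)}$, and it uses $x_n,\dots,x_{n+2k}$.

Our standard of comparison is reduced rank extrapolation (RRE), which for (1.1) is equivalent to GMRES. Its approximation $s_{n,k}$ satisfies

$$\|r(s_{n,k})\|=\min\{\|P(A)u_n\|:\ P\in\mathbb C[\lambda],\ \deg P\le k,\ P(1)=1\}. \tag{1.3}$$

Two limits are of interest. In the first, $k$ is fixed and $n\to\infty$. If $A$ is a matrix, then for large $m$

$$x_m=s+\sum_i P_i(m)\lambda_i^m,\qquad |\lambda_1|\ge|\lambda_2|\ge\cdots, \tag{1.4}$$

where $P_i$ is a vector polynomial of degree $p_i$, and terms of equal modulus are ordered by decreasing $p_i$. Sidi and Bridger [16] assumed $|\lambda_t|>|\lambda_{t+1}|$ and $k=\sum_{i\le t}(p_i+1)$. They proved that RRE and three related methods are then stable and have error $O(n^{p_{t+1}}|\lambda_{t+1}|^n)$. Two of the four methods need a nondegeneracy condition.

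In the second limit, $k\to\infty$. Call a set $K\subset\mathbb C$ *admissible* if it is nonempty, compact and symmetric about the real axis, $1\notin K$, and $D=\mathbb C\setminus K$ is connected. Let $g_K$ be the Green function of $D$ with pole at infinity, and put

$$\kappa(K)=e^{-g_K(1)}<1,$$

with $\kappa(K)=0$ if $K$ has zero capacity. If $\sigma(A)\setminus K$ is countable, the error of RRE is $O(\theta^k)$ for every $\theta>\kappa(K)$, and $\kappa(K)$ is the least number with this property for all such $A$; see [3,11]. Thus nonnormality does not affect the worst-case factor of RRE.

Less is known about VEA. McLeod [10] proved its exactness for sequences satisfying a real linear recursion, and Gekeler [4] and Brezinski [1] applied this to linear systems. Graves-Morris [6] and Graves-Morris and Jenkins [7] identified its even entries with generalized inverse Padé approximants. Graves-Morris and Saff [8] proved theorems of de Montessus type for these approximants, which concern the first limit and need a gap. Salam and Graves-Morris [14] interpreted VEA as a Krylov subspace method. A general account is in [15]. We know of no published determination of the rate of VEA in the second limit.

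We determine the worst-case rate for every admissible $K$. It is governed by an extremal problem that differs from the one defining $g_K$. As a result, VEA can diverge exponentially on problems for which RRE converges geometrically.

Section 2 shows this effect with defective matrices. Section 3 states the theorems, and Section 4 evaluates or estimates the new factor for several sets. The proofs of the results of Sections 2 and 3 are in Section 5.

## 2. Example: an iteration matrix with two Jordan blocks

Fix $\rho$ with $2/3<\rho<1$. Let $S$ be the $N\times N$ shift, $Se_i=e_{i+1}$ for $i<N$ and $Se_N=0$. Take

$$A=\begin{pmatrix}\frac32I+\frac\rho2S&0\\0&\frac12I+\frac\rho2S\end{pmatrix},\qquad b=\begin{pmatrix}e_1\\e_1\end{pmatrix},\qquad x_0=0. \tag{2.1}$$

Then $\alpha\le2$ and $\beta\le2/(1-\rho)$. Outside the admissible set

$$K_\rho=\{|z-\tfrac12|\le\tfrac\rho2\}\cup\{|z-\tfrac32|\le\tfrac\rho2\} \tag{2.2}$$

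we have $\|R(z)\|\le1/\operatorname{dist}(z,K_\rho)$. Hence the residuals of RRE decrease geometrically, uniformly in $N$.

**Proposition 2.1.** *For* (2.1), *the entry $\varepsilon_{4N}^{(0)}$ exists and equals $s$, whereas*

$$\|r(\varepsilon_{4N-2}^{(0)})\|\ \ge\ \frac{(1-\rho)^2}{4}\Big(\frac{32\rho}{27}\Big)^N\|r(x_0)\|. \tag{2.3}$$

For $\rho=0.9$ the right side grows like $(16/15)^N$, while the condition number of $I-A$ stays bounded. The Green function therefore cannot describe VEA in general.

## 3. Statement of convergence and stability results

**Definition 3.1.** Let $K$ be admissible. The class $\mathcal W(K)$ consists of the real harmonic functions $w$ on $D=\mathbb C\setminus K$ such that

1. $w(\bar z)=w(z)$, and $w(z)=\log|z|+O(1)$ as $z\to\infty$;
2. each of $w$ and $|w|$ is the restriction to $D$ of a subharmonic function on $\mathbb C$.

No relation between the two extensions is required on $K$. Put

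$$\kappa^*(K)=\sup_{w\in\mathcal W(K)}e^{-w(1)}, \tag{3.1}$$

with $\kappa^*(K)=0$ if the class is empty.

Our main result is that $\kappa^*(K)$ is the worst-case factor of VEA.

**Theorem 3.1.** *Let $K$ be admissible. Then $\kappa^*(K)$ is finite, and the following hold.*

(a) *Suppose $\sigma(A)\setminus K$ is countable, and let $\theta>\kappa^*(K)$. There is a constant $C$, independent of $b$, $x_0$, $n$ and $k$, such that*

$$\|r(\varepsilon_{2k}^{(n)})\|\le C\theta^{2k}\|r(x_n)\| \tag{3.2}$$

*whenever $\varepsilon_{2k}^{(n)}$ exists.*

(b) *Suppose $\kappa^*(K)>0$. There is an iteration* (1.1) *on real $\ell^2$ such that $\sigma(A)\setminus K$ consists of isolated eigenvalues of finite multiplicity, every entry of the table exists, and*

$$\limsup_{k\to\infty}\|\varepsilon_{2k}^{(0)}-s\|^{1/(2k)}=\kappa^*(K). \tag{3.3}$$

*The spectrum of $A$ can be confined to any prescribed neighborhood of $K$.*

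The next two theorems need no assumption on the spectrum beyond $1\notin\sigma(A)$.

**Theorem 3.2.** *If $\varepsilon_j^{(n)}$ and $\varepsilon_j^{(n+1)}$ exist, where $j\ge0$, they coincide if and only if $j$ is even and $\varepsilon_j^{(n)}=s$. Thus VEA breaks down only after producing $s$.*

*If $\varepsilon_{2k}^{(n)}$ exists and differs from $s$, then $\varepsilon_{2k}^{(n)}=\sum_{i=0}^{2k}\gamma_ix_{n+i}$ with real $\gamma_i$ satisfying*

$$\sum_i\gamma_i=1,\qquad \sum_i|\gamma_i|\le(1+2\beta)^{2k}. \tag{3.4}$$

**Theorem 3.3.** *Whenever $\varepsilon_{2k}^{(n)}$ exists,*

$$\|r(\varepsilon_{2k}^{(n)})\|\le(k+3)\big[3\alpha(1+2\alpha)\beta^2\big]^k\,\|r(s_{n,k})\|. \tag{3.5}$$

**Remarks.** (1) If $\kappa^*(K)<1$, then for every iteration covered by Theorem 3.1(a), VEA either produces $s$ or converges geometrically as $k\to\infty$. If $\kappa^*(K)>1$, then $\varepsilon_{2k}^{(0)}$ is unbounded for some such iteration. The theorem does not decide convergence when $\kappa^*(K)=1$.

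(2) When $K$ has positive capacity, $g_K\in\mathcal W(K)$. Hence $\kappa(K)\le\kappa^*(K)$. Restriction of functions shows that $\kappa^*(K)\le\kappa^*(K')$ for admissible $K\subset K'$.

(3) In the setting (1.4), insert $P(\lambda)=\prod_{i\le t}[(\lambda-\lambda_i)/(1-\lambda_i)]^{p_i+1}$ in (1.3). For the entries that exist, Theorem 3.3 gives

$$\varepsilon_{2k}^{(n)}-s=O(n^{p_{t+1}}|\lambda_{t+1}|^n)\qquad\text{for each fixed } k\ge\sum_{i\le t}(p_i+1).$$

This is the error order obtained in [16] for the other four methods, and here no gap is needed.

(4) Inequality (3.4) is stability in the sense of [16]. It is not a rounding error analysis of the recursion (1.2).

## 4. Examples of the convergence factor

Write $p_\mu(z)=\int\log|z-\zeta|\,d\mu(\zeta)$. Suppose $W$ is subharmonic on $\mathbb C$, harmonic outside a compact set, and equal to $\log|z|+O(1)$ at infinity. By the Riesz decomposition and Liouville's theorem, $W=p_\mu-c$, where $c$ is a constant and $\mu=\Delta W/2\pi$ is a probability measure.

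For $w\in\mathcal W(K)$, let $W_1$ and $W_2$ be extensions of $w$ and $|w|$. They agree near infinity, so

$$W_1=p_\mu-c,\qquad W_2=p_\nu-c,$$

where $\mu$ and $\nu$ have the same barycenter, $\operatorname{supp}\mu\subset K$, and $\operatorname{supp}\nu\subset K\cup\{w=0\}$.

If $w\ge0$ on $D$, then $K$ has positive capacity and $w\ge g_K$, by the minimal property of the Green function. So $\kappa^*$ can differ from $\kappa$ only through functions that change sign. In the first two examples there are none.

**Example 4.1.** *If $K$ is admissible with empty interior, then $\kappa^*(K)=\kappa(K)$.*

The subharmonic functions $W_1+W_2$ and $2\max(W_1,0)$ agree on $D$. A connected set with more than one point is non-thin at every point of its closure [12, Theorem 3.8.3], so they agree on $\overline D=\mathbb C$. On the open set $\{W_1<0\}$ we therefore have $\mu+\nu=0$. Thus $W_1\ge0$ on $\operatorname{supp}\mu$, and the minimum principle for potentials [12, Theorem 3.1.4] gives $W_1\ge0$ everywhere.

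**Example 4.2.** *If $K$ is admissible and convex, then $\kappa^*(K)=\kappa(K)$.*

This case was suggested by the role of convexity in Gonchar's theorem on diagonal Padé approximants [5]. Suppose $w(z_1)<0$. After a rigid motion of the plane, $K\subset\{\operatorname{Re}z\le0\}$ and $\operatorname{Re}z_1>0$. Let $z_0$ have the largest real part in the compact set $\{w\le0,\ \operatorname{Re}z\ge\operatorname{Re}z_1\}$. Then $w(z_0)=0$, and $\nu$ is supported in $\operatorname{Re}\zeta\le\operatorname{Re}z_0$. As $t\downarrow0$,

$$\int\log\Big|\frac{z_0+t-\zeta}{z_0-t-\zeta}\Big|\,d\nu(\zeta)=|w(z_0+t)|-|w(z_0-t)|=O(t^2).$$

The integrand is nonnegative. After division by $t$ it tends to $2\operatorname{Re}(z_0-\zeta)/|z_0-\zeta|^2$ for $\zeta\ne z_0$. By Fatou's lemma, $\nu$ is carried by the line $\operatorname{Re}\zeta=\operatorname{Re}z_0>0$. This is impossible, because its barycenter lies in $K$.

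In particular, taking $K$ to be a disc shows that if the spectral radius of $A$ is less than $1$, then (3.2) holds for every $\theta$ exceeding that radius.

To construct functions that change sign, let $G$ be open with $\overline G\subset K$, and let $w$ be harmonic outside a finite subset of $G$. Suppose that $\tilde w$ is subharmonic on $\mathbb C$, that $\tilde w=w$ on $D$, and that

$$w+\tilde w\ge0\quad\text{on }\partial G. \tag{4.1}$$

The function equal to $\tilde w$ on $\overline G$ and to $\max(\tilde w,-w)$ elsewhere is then subharmonic [12, Theorem 2.4.5]. It equals $|w|$ on $D$, so $w$ satisfies condition 2 of Definition 3.1.

**Example 4.3.** *For the two discs* (2.2), *$\kappa^*(K_\rho)\ge(32\rho/27)^{1/4}$.*

Put $\zeta=2(z-1)$ and $c=\frac14\log(32\rho/27)$, and take

$$w=\tfrac12\log|\zeta^2-1|-c,\qquad \tilde w=\tfrac12\log\max(|\zeta-1|,\rho)+\tfrac12\log\max(|\zeta+1|,\rho)-c.$$

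Let $G$ be the union of the discs $|\zeta\pm1|<2/3$. On $\partial G$,

$$w+\tilde w\ge\tfrac12\log(2\rho/3)+\log(4/3)-2c=0.$$

Thus $w\in\mathcal W(K_\rho)$, and $w=-c$ at $z=1$. This is the rate found in (2.3).

**Example 4.4.** *Let $K$ be the image of $|t|\le1$ under $z=1-(1-\rho t)^2$, where $2/3<\rho<1$. Then $\kappa^*(K)\ge(32\rho/27)^{1/2}$.*

The map is injective, so $K$ is a Jordan region with analytic boundary. Take $c=\frac12\log(32\rho/27)$ and $w=\log|z|-c$, with $\tilde w=\log|z/t|-c$ on $K$. Let $G$ be the image of $|t|<2/(3\rho)$. On $\partial G$ we have $|z|\ge8/9$, which gives (4.1).

For $27/32<\rho<1$, both of the last two sets satisfy $\kappa(K)<1<\kappa^*(K)$. We have only these lower bounds for them, and no closed form for $\kappa^*$.

## 5. Proofs of main results

Let $\mathcal P_j$ denote the real polynomials of degree at most $j$, with $\mathcal P_{-1}=\{0\}$.

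**Definition 5.1.** For $u\in H$, let $B_u$ be the linear functional on polynomials in two variables given by $B_u[x^iy^j]=(A^iu,A^ju)$. For real polynomials $f,g$, put

$$\Omega_u(f,g)=B_u\Big[\frac{f(x)g(y)-f(y)g(x)}{y-x}\Big].$$

A real monic polynomial $q$ of degree $2k$ is *skew-orthogonal for $u$* if $\Omega_u(q,g)=0$ for all $g\in\mathcal P_{2k-1}$, and hence for all $g\in\mathcal P_{2k}$.

The form $\Omega_u$ is real and skew-symmetric. Directly from the definition,

$$\Omega_u(f,\lambda f)=\|f(A)u\|^2,\qquad \Omega_u(pf,pg)=\Omega_{p(A)u}(f,g). \tag{5.1}$$

The next two lemmas put the algebraic theory of VEA in the form we need. The divisibility condition and the skew-symmetric equations come from [6,7]. The relations (5.2) are of the partial skew-orthogonality type studied by Chang, He, Hu and Li [2]. We include direct proofs.

**Lemma 5.1.** *Let $\Omega=\Omega_{u_0}$ and $V_j^n=\lambda^n\mathcal P_j$. Let $\vartheta_j=1$ for even $j$ and $\vartheta_j=0$ for odd $j$. If $j\ge0$ and $\varepsilon_j^{(n)}$ exists, there is $\Pi=\Pi_j^n\in V_j^n$, with nonzero coefficients of $\lambda^n$ and $\lambda^{n+j}$, such that*

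$$\varepsilon_j^{(n)}=\vartheta_js+\Pi(A)(x_0-s),\qquad \Pi(1)=\vartheta_j,\qquad \Omega(g,\Pi)=(1-\vartheta_j)g(1)\quad(g\in V_j^n). \tag{5.2}$$

*If $\varepsilon_j^{(n+1)}$ also exists, then $\|\varepsilon_j^{(n+1)}-\varepsilon_j^{(n)}\|^2$ is a nonzero multiple of $\|\Pi_j^n(A)u_0\|^2$.*

**Proof.** Start with $\Pi_{-1}^n=0$ and $\Pi_0^n=\lambda^n$. For the inductive step put

$$a=\Pi_j^n,\qquad a'=\Pi_j^{n+1},\qquad c=\Pi_{j-1}^{n+1},\qquad d=a'-a,\qquad V=V_{j-1}^{n+1}.$$

Then $d(1)=0$, and $\Omega(g,d)=0$ for $g\in V=V_j^n\cap V_j^{n+1}$. Write $d=(\lambda-1)f$ with $f\in V_j^n$. The coefficients of $\lambda^n$ in $f$ and $a$ agree, so $f-a\in V$. By (5.1),

$$\delta:=\|\varepsilon_j^{(n+1)}-\varepsilon_j^{(n)}\|^2=\|f(A)u_0\|^2=\Omega(f,d)=\Omega(a,d)=\Omega(a,a')=\Omega(a',d).$$

Write $a'=t\lambda a+g$ with $t\ne0$ and $g\in V_j^n$. Since $g(1)=\vartheta_j(1-t)$, we have $\Omega(g,a)=0$. Therefore $\delta=t\|a(A)u_0\|^2$, which is the last assertion.

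If $\delta\ne0$, set $\Pi_{j+1}^n=c+d/\delta$. Its extreme coefficients are nonzero, and the first two relations in (5.2) hold. The third holds for $g\in V$ by induction. For $g=a$ or $g=a'$,

$$\Omega(g,c+d/\delta)=-(1-\vartheta_j)c(1)+1=\vartheta_j=(1-\vartheta_{j+1})g(1).$$

Since $V$, $a$ and $a'$ span $V_{j+1}^n$, the induction is complete. □

For $j=2k$, write $\Pi_{2k}^n=\lambda^nq(\lambda)/q(1)$ with $q$ monic. Then $q$ is skew-orthogonal for $u_n$, and

$$r(\varepsilon_{2k}^{(n)})=q(A)u_n/q(1). \tag{5.3}$$

We call $q$ the *polynomial of the entry*.

**Lemma 5.2.** *Let $q$ be real and monic of degree $2k$. Put $N_z(\lambda)=(q(\lambda)-q(z))/(\lambda-z)$ and $N(z)=N_z(A)u$. Then $q$ is skew-orthogonal for $u$ if and only if*

$$\|N(z)\|^2=q(z)q^\sharp(z)\qquad(z\in\mathbb R)$$

*for some real polynomial $q^\sharp$.*

**Proof.** By (5.1),

$$\|N(z)\|^2=\Omega_u(N_z,(\lambda-z)N_z)=\Omega_u(N_z,q)-q(z)\Omega_u(N_z,1).$$

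The term $\Omega_u(N_z,q)$ has degree less than $2k$ in $z$. Divisibility is therefore equivalent to its vanishing identically. The polynomials $N_z$ span $\mathcal P_{2k-1}$. □

When $z,\bar z\notin\sigma(A)$, put

$$[y,y'](z)=\tfrac12\{(R(\bar z)y,R(z)y')+(R(\bar z)y',R(z)y)\}.$$

This function is analytic and is bounded by $\|R(z)\|\,\|R(\bar z)\|\,\|y\|\,\|y'\|$. For real $z$ it equals $\operatorname{Re}(R(z)y,R(z)y')$, and so

$$[y,y](z)\ge\|y\|^2/(|z|+\alpha)^2\qquad(z\in\mathbb R\setminus\sigma(A)). \tag{5.4}$$

With $h=q(A)u$ we have $N(z)=R(z)(q(z)u-h)$. The condition in Lemma 5.2 becomes

$$qq^\sharp=q^2[u,u]-2q[u,h]+[h,h]. \tag{5.5}$$

By analytic continuation, (5.5) then holds in the unbounded component of the set where the brackets are defined.

We shall also use the following facts about subharmonic functions.

- **(P1)** Let positive measures $\mu_j$ on a compact set $F$ converge weak\* to $\mu$. Then $p_{\mu_j}\to p_\mu$ in $L^1_{\rm loc}(\mathbb C)$ and locally uniformly off $F$. If $z_j\to z$, then $\limsup p_{\mu_j}(z_j)\le p_\mu(z)$; this is the principle of descent [13, Theorem I.6.8].
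- **(P2)** A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above either tends locally uniformly to $-\infty$, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [9, Theorem 4.1.9].
- **(P3)** Subharmonic functions that agree almost everywhere on an open set agree everywhere on it [12, Theorem 2.7.5].

### 5.1. Proof of Theorem 3.2

By Lemma 5.1, the two entries coincide exactly when $\Pi_j^n(A)u_0=0$. For even $j$ this means $\varepsilon_j^{(n)}=s$.

For odd $j$ it cannot happen. Write $\Pi_j^n=(\lambda-1)^mf$ with $f\in V_j^n$ and $f(1)\ne0$. If $\Pi_j^n(A)u_0=0$, then $f(A)u_0=0$. Now (5.2) and (5.1) give $f(1)=\Omega(f,(\lambda-1)^mf)=0$, a contradiction.

Next let $\varepsilon_{2k}^{(n)}\ne s$, with polynomial $q$. Factor $q=mp$, where $m=\lambda^2+m_1\lambda+m_0$ is real. The vector $y=p(A)u_n$ is nonzero by (5.3). By (5.1), $\Omega_y(1,m)=\Omega_y(\lambda,m)=0$, that is,

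$$2\operatorname{Re}(y,Ay)+m_1\|y\|^2=0,\qquad \|Ay\|^2-m_0\|y\|^2=0.$$

Hence $m(t)=\|(tI-A)y\|^2/\|y\|^2$ for real $t$. In particular $m\ge0$ on $\mathbb R$, so its zeros are a conjugate pair or a real double zero. Taking $t=0$ and $t=1$, we find that every zero $\zeta$ of $q$ satisfies

$$|\zeta|\le\alpha,\qquad |1-\zeta|\ge1/\beta. \tag{5.6}$$

Consequently

$$q(1)\ge\beta^{-2k},\qquad \|q(A)\|\le(2\alpha)^{2k}. \tag{5.7}$$

The $\gamma_i$ are the coefficients of $q/q(1)$. Since $1+|\zeta|\le2+|1-\zeta|$,

$$\sum_i|\gamma_i|\le\prod_\zeta\frac{1+|\zeta|}{|1-\zeta|}\le(1+2\beta)^{2k}.\qquad\square$$

### 5.2. Proof of Theorem 3.3

We may assume $k\ge1$ and $\varepsilon_{2k}^{(n)}\ne s$. Let $q$ be its polynomial. Since $q(0)\ne0$, (5.6) gives $\alpha>0$. Put $u=u_n$ and $h=q(A)u$, and let $P$ attain the minimum in (1.3).

Form a monic polynomial $p$ of degree $k$ by keeping the zeros of $P$ in $|\lambda|\le2\alpha$ and placing all its remaining zeros at $0$. We have $|1-\zeta|\le1+2\alpha$ for $|\zeta|\le2\alpha$, and $\|(1-\zeta)A(A-\zeta I)^{-1}\|\le1+2\alpha$ for $|\zeta|>2\alpha$. Therefore

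$$\|p(A)u\|\le(1+2\alpha)^k\|P(A)u\|. \tag{5.8}$$

Let $\bar p$ have the conjugate coefficients, and write $T_g=(yg(y)-xg(x))/(y-x)$. Skew-orthogonality gives $\|h\|^2=\Omega_u(q,\lambda q)=\Omega_u(q,\lambda p\bar p)$. Expanding the numerators shows that this equals

$$B_u\big[q(x)p(y)T_{\bar p}+\bar p(x)q(y)T_p-\bar p(x)p(y)T_q\big].$$

If $g=\sum g_i\lambda^i$ is monic of degree $d$ with zeros in $|\lambda|\le2\alpha$, then

$$\sum_i(i+1)|g_i|\alpha^i\le\frac{d}{dt}\big[t(t+2\alpha)^d\big]_{t=\alpha}=(3\alpha)^d(1+d/3).$$

With $Z=(3\alpha)^k\|p(A)u\|$, the Cauchy–Schwarz inequality yields

$$\|h\|^2\le(2+2k/3)\|h\|Z+(1+2k/3)Z^2.$$

Thus $\|h\|\le(k+3)Z$. Now use (5.3), (5.7) and (5.8). □

### 5.3. Proof of Theorem 3.1(a)

Suppose that no constant $C$ exists. By (5.7), the ratio of residuals is at most $(2\alpha\beta)^{2k}$ for each $k$. Hence, for infinitely many $k$, there are a unit vector $u$ and the polynomial $q$ of an entry, skew-orthogonal for $u$, such that $h=q(A)u$ satisfies

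$$\|h\|\ge\theta^{2k}q(1)>0. \tag{5.9}$$

Here $u$, $q$ and $h$ depend on $k$. Put

$$c_k=\frac{\log\|h\|}{2k},\qquad v_k=\frac{\log|q|}{2k},\qquad \varphi_k=\frac{\log\max(|q|,|q^\sharp|)}{2k},\qquad \omega_k=\frac{[h,h]}{\|h\|^2}.$$

Let $D_0$ be $D$ with $\sigma(A)$ and its mirror image removed. It is open and connected, and $D\setminus D_0$ is countable.

The $c_k$ are bounded, by (5.7) and (5.9). On every sufficiently large circle we have $|q|\ge(2\alpha)^{2k}\ge\|h\|$, so (5.5) gives $|q^\sharp|\le C'|q|$ there. By the maximum principle, the subharmonic functions $\varphi_k$ are locally uniformly bounded above. Also $\varphi_k\ge v_k$. After passing to a subsequence we may assume the following:

- $c_k\to c$.
- The zero counting measures of $q$, divided by $2k$, converge weak\* to a symmetric probability measure $\mu$, so that $v_k\to v=p_\mu$ in $L^1_{\rm loc}$.
- $\varphi_k\to\varphi$ in $L^1_{\rm loc}$, with $\varphi$ subharmonic on $\mathbb C$.
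- $\omega_k\to\omega$ locally uniformly in $D_0$, where $\omega\not\equiv0$ by (5.4).

Fix $z\in D_0$ with $\omega(z)\ne0$. We claim that, for large $k$, the quotient

$$\frac{\max(|q(z)|^2,|q(z)q^\sharp(z)|)}{\max(|q(z)|,\|h\|)^2}$$

lies between positive constants independent of $k$. The upper bound follows from (5.5). For the lower bound, choose a small $\delta=\delta(z)\in(0,1)$. If $|q(z)|\le\delta\|h\|$, the last term of (5.5) dominates, and $|qq^\sharp|\ge\frac12|\omega(z)|\,\|h\|^2$. Otherwise the quotient is at least $\delta^2$.

Take logarithms, divide by $2k$ and pass to the limit. We obtain

$$v+\varphi=2\max(v,c) \tag{5.10}$$

almost everywhere in $D$, and hence everywhere in $D$ by (P3).

By (5.5), each zero of $q$ in $D_0$ is a zero of $\omega_k$ of at least the same multiplicity. Hurwitz's theorem bounds the number of these zeros on compact subsets of $D_0$, so $\mu(D_0)=0$. An atom of $\mu$ in $D$ would make the left side of (5.10) equal to $-\infty$. Since $D\setminus D_0$ is countable, it follows that $\mu(D)=0$.

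Thus $w=v-c$ is harmonic on $D$ and subharmonic on $\mathbb C$. By (5.10), $\varphi-c$ is a subharmonic extension of $|w|$ from $D$. Therefore $w\in\mathcal W(K)$.

Finally, (5.6) keeps the zeros of $q$ away from $1$, so $v_k(1)\to v(1)$. Then (5.9) gives $e^{-w(1)}\ge\theta>\kappa^*(K)$, contradicting (3.1). □

### 5.4. Proof of Theorem 3.1(b)

We reverse the order of construction used by the algorithm. First we choose the final vector $h$. We then select the zeros of $q$ from among those of $[h,h]$, and take $q(A)^{-1}h$ as the initial residual. The subharmonic extension of $|w|$ guarantees that enough zeros are available.

Fix $\rho_0>1$ with $K\subset\{|z|<\rho_0\}$. An *envelope* is an admissible set $L\subset\{|z|<\rho_0\}$ whose interior contains $K$. Since $D$ is connected, filling the holes of small closed neighborhoods of $K$ gives envelopes that decrease to $K$.

**Lemma 5.3.** *Let $w\in\mathcal W(K)$, let $L$ be an envelope, and let $\delta>0$. For infinitely many $k$ there are a real matrix $A_k$, a real vector $y_k$, and a polynomial $q_k$ of degree $2k$ that is skew-orthogonal for $y_k$, with the following properties.*

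(i) *$\sigma(A_k)\subset L\setminus K$. With $C_0$ depending only on $\rho_0$,*

$$\|A_k\|\le C_0,\qquad \|(zI-A_k)^{-1}\|\le C_0\big(1+\operatorname{dist}(z,L)^{-2}\big)\quad(z\notin L).$$

(ii) *The zeros of $q_k$ are nonreal and lie in $L$. No nonzero polynomial in $A_k$ of degree at most $2k$ annihilates $y_k$.*

(iii) $\|q_k(A_k)y_k\|/q_k(1)\ge e^{-2k(w(1)+\delta)}\|y_k\|$.

**Proof.** *Step 1: a potential with compact support.* Choose a symmetric open set $O$, the interior of a finite union of closed grid squares, with $K\subset O$ and $\overline O\subset\operatorname{int}L$. Take subharmonic extensions of $w$ and $|w|$. In $O$, replace each by the solution of the Dirichlet problem with the same boundary values.

The resulting functions $W_1,W_2$ are continuous, symmetric and subharmonic. Outside $O$ they equal $w$ and $|w|$. By the minimum principle, $W_1+W_2\ge0$ everywhere. Write $W_1=p_\mu-c$, where $\mu$ is a symmetric probability measure on $\partial O$.

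Let $\chi$ be smooth and symmetric, with $0\le\chi\le1$, $\chi=1$ near $\overline O$, and $\operatorname{supp}\chi\subset\operatorname{int}L$. Put

$$U=\tfrac12\chi\,(W_1+W_2)\ge0,\qquad \Sigma=\operatorname{supp}\nabla\chi\cap\{w\ge0\}.$$

Outside $\overline O$ we have $U=\chi w^+$, and

$$\Delta U=\chi\Delta w^++2\nabla\chi\cdot\nabla w^++w^+\Delta\chi.$$

The first term is a positive measure. The other two are bounded functions vanishing almost everywhere off $\Sigma$. Hence

$$U=p_{\tau_+}-p_{\tau_-},$$

where $\tau_\pm$ are positive symmetric measures of equal mass $M$, compactly supported in $\operatorname{int}L$, and $\tau_-$ is supported on $\Sigma$.

Choose a symmetric open set $O'\supset\overline O$ whose closure lies in the interior of $\{\chi=1\}$. Then

$$2\tau_+=\mu+\Delta W_2/2\pi\ge\mu\quad\text{on }O',\qquad U\le W_1\quad\text{on }\Sigma. \tag{5.11}$$

In particular $M>0$. By adding the same multiple of $\tau_-$ to both measures, we may assume that $M$ is an integer and $M\ge2$.

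*Step 2: a rational function.* For each $j$ choose coprime real monic polynomials $X_j$ and $Y_j$ of degrees $2jM$ and $2jM-2$. Place the zeros of $X_j$ in $\Sigma$ and those of $Y_j$ in $L$, so that their counting measures, divided by $2j$, converge weak\* to $\tau_-$ and $\tau_+$ respectively. Put $\eta=Y_j/X_j$.

By (P1), $(2j)^{-1}\log|\eta|\to U$ in $L^1_{\rm loc}$ and pointwise off $L$. Since $U$ is continuous, (P1) also gives

$$|\eta(z)|\le e^{2j(U(z)+o(1))} \tag{5.12}$$

uniformly on compact sets disjoint from $\Sigma$.

*Step 3: the matrix.* On the space of functions $f=P/X_j$ with $\deg P<2jM$, define

$$\ell(f)=\lim_{\zeta\to\infty}\zeta f(\zeta),\qquad (Af)(\zeta)=\zeta f(\zeta)-\ell(f).$$

On numerators, $A$ is multiplication by $\zeta$ modulo $X_j$. So its eigenvalues lie in $\Sigma\subset L\setminus K$, and $\eta$ is a cyclic vector. Direct substitution gives

$$(R(z)f)(\zeta)=\frac{f(\zeta)-f(z)}{z-\zeta},\qquad \ell(R(z)f)=f(z). \tag{5.13}$$

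Let $E=\{|\zeta|<2\rho_0\}\setminus L$. For a parameter $t\in[0,1]$, use the inner product

$$(f,g)_t=\int_E\bar fg\,d\text{area}+t\,\overline{\ell(f)}\,\ell(g).$$

It is real on functions with real coefficients, so $A$ and $\eta$ are real in a suitable orthonormal basis.

In this paragraph, constants depend only on $\rho_0$. Integration over $\rho_0<|\zeta|<2\rho_0$ gives $|\ell(f)|\le C\|f\|_0$. Hence the norms are uniformly equivalent, and $\|A\|\le C$. For $z\notin L$ put $d=\min(1,\operatorname{dist}(z,L))$. The mean value inequality, together with the maximum principle at infinity, gives $|f|\le C\|f\|_0/d$ on the disc $|\zeta-z|\le d/2$. Estimate (5.13) directly outside this disc and by the maximum principle inside it. This gives $\|R(z)\|\le C/d^2$ and proves (i).

A fixed neighborhood of $\overline E$ avoids $\operatorname{supp}\chi$, and $|\eta|\le e^{o(j)}$ there. Apply (5.13) to $\eta$, using Cauchy's estimate when $z$ is close to $\zeta$. Since $U\ge0$, (5.12) gives

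$$\|R(z)\eta\|_t\le e^{2j(U(z)+o(1))}, \tag{5.14}$$

uniformly in $t$ and on compact sets disjoint from $\Sigma$.

*Step 4: the zeros.* By (5.13), the bracket formed with the inner product $(\cdot,\cdot)_t$ satisfies

$$[\eta,\eta]_t=[\eta,\eta]_0+t\eta^2.$$

Put $\psi_{j,t}=(2j)^{-1}\log|[\eta,\eta]_t|$. By (5.14) and the symmetry of $U$, we have $\psi_{j,t}\le2U+o(1)$ uniformly on $O'$.

For complex $a,a'$, one has $\int_0^1\log|a+ta'|\,dt\ge\log|a'|-2$. Averaging over $t$, we can therefore choose $t=t_j$ so that

$$\int_{O'}\psi_{j,t_j}\ge\int_{O'}2U-o(1).$$

Together with the upper bound, this shows that $\psi_{j,t_j}\to2U$ in $L^1(O')$. From now on we use the inner product with $t=t_j$.

Taking Laplacians, we see that the zero counting measures of $[\eta,\eta]$, divided by $2j$, converge vaguely on $O'$ to $2\tau_+$. These zeros occur in conjugate pairs, and none is real, by (5.4).

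Because $2\tau_+\ge\mu$, we can select $k=k(j)\le j$ of these pairs, counted with multiplicity, so that $k/j\to1$ and their counting measures, divided by $2j$, converge to $\mu$. To do so, partition a compact symmetric neighborhood of $\operatorname{supp}\mu$ in $O'$ into finitely many cells. Each cell should be the union of a set of small diameter and its mirror image, and should have $\tau_+$-null boundary. From a cell $Z$ take $\lfloor j\mu(Z)\rfloor$ pairs, or all its pairs if there are fewer. The shortfall is $o(j)$. Now let the mesh tend to zero sufficiently slowly.

Let $q$ be the monic polynomial with the selected zeros.

*Step 5: the initial vector.* The zeros of $q$ lie in $O'$, so $q(A)$ is invertible. Put $y=q(A)^{-1}\eta$. With $u=y$ and $h=\eta$, the right side of (5.5) is the polynomial that equals $\|N(z)\|^2$ on $\mathbb R$. It vanishes at each zero of $q$ to at least the same order. By Lemma 5.2, $q$ is skew-orthogonal for $y$. The vector $y$ is cyclic in a space of dimension $2jM>2k$, which proves (ii).

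By (5.11), the open set $\{U<W_1+\delta/2\}\setminus\overline{O'}$ contains $\Sigma$. Choose a cycle $\Gamma$ in this set, disjoint from $\Sigma$, with index $1$ on $\Sigma$ and index $0$ outside the set. Then

$$y=\frac1{2\pi i}\int_\Gamma\frac{R(z)\eta}{q(z)}\,dz.$$

By (P1), $(2j)^{-1}\log|q|\to W_1+c$ uniformly on $\Gamma\cup\{1\}$. With (5.14), this gives

$$\|y\|\le e^{2j(\delta/2-c+o(1))},\qquad q(1)=e^{2j(w(1)+c+o(1))}.$$

Evaluation at a fixed point outside $L$ gives $\|\eta\|\ge e^{-o(j)}$. Since $k/j\to1$, (iii) follows for large $j$. □

To obtain one iteration that works for infinitely many $k$, we must show that previously chosen blocks do not destroy this lower bound.

**Lemma 5.4.** *Let $A_k,y_k,q_k$ be as in Lemma* 5.3, *with any positive scaling of $y_k$. Let $A'$ be a fixed real matrix, possibly of size zero, with no eigenvalue in $L\cup\{1\}$, and let $y'$ be a fixed real vector. Apply VEA to the iteration with matrix $A'\oplus A_k$ and initial residual $y'\oplus y_k$. Then $\varepsilon_{2k}^{(0)}$ exists, and*

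$$\|r(\varepsilon_{2k}^{(0)})\|\ge c'\,\|q_k(A_k)y_k\|/q_k(1),$$

*with $c'>0$ independent of $k$.*

**Proof.** By Lemma 5.1 and property (ii), the entry exists and differs from $s$. Let $\hat q$ be its polynomial, with associated vectors $\hat h$ and $\hat N(z)$. Write $q=q_k$ and $h=0\oplus q(A_k)y_k$, and let $N(z)$ be the vector polynomial of $q$ and $y_k$. For large real $z$ put $F(z)=(zI-A')^{-1}y'$ and

$$T=q\hat q\,\Big\|\frac{\hat N}{\hat q}-\Big(F\oplus\frac Nq\Big)\Big\|^2.$$

By Lemma 5.2,

$$T=q\hat q^\sharp-2(\hat N,\,qF\oplus N)+\hat q\,(q\|F\|^2+q^\sharp).$$

So $T$ is rational, with denominator dividing $\det(zI-A')^2$. The vector inside the norm is also equal to $R(z)(h/q-\hat h/\hat q)$. Hence

$$T=\frac{\hat q}{q}[h,h]-2[h,\hat h]+\frac q{\hat q}[\hat h,\hat h]. \tag{5.15}$$

In particular $T(\infty)=0$. The functions $T_k=T/(\|h\|\,\|\hat h\|)$ thus belong to a fixed finite-dimensional space, every nonzero element of which has a pole in $\sigma(A')$. Fix a norm on this space.

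Define

$$f_k=\frac{\hat q\,\|h\|}{q\,\|\hat h\|},\qquad \omega_k=\frac{[h,h]}{\|h\|^2},\qquad \hat\omega_k=\frac{[\hat h,\hat h]}{\|\hat h\|^2},\qquad b_k=\frac{[h,\hat h]}{\|h\|\,\|\hat h\|}.$$

We must show that $f_k(1)$ is bounded. Equation (5.15) reads

$$\omega_kf_k^2-(2b_k+T_k)f_k+\hat\omega_k=0. \tag{5.16}$$

Let $D_L=\mathbb C\setminus L$. The functions $f_k$ and $\omega_k$ are analytic on all of $D_L$. By (i), the $\omega_k$ are locally uniformly bounded there. The $b_k$ and $\hat\omega_k$ are locally uniformly bounded on $D_L\setminus\sigma(A')$.

Suppose $|f_k(1)|\to\infty$ along a subsequence. Put $m_k=1+\|T_k\|$. We may assume $\omega_k\to\omega\not\equiv0$ and $T_k/m_k\to T_*$.

By (5.16), $f_k/m_k$ is bounded on every circle in $D_L$ that avoids $\sigma(A')$ and the zeros of $\omega$. By the maximum principle it is locally bounded on $D_L$. It follows that $m_k\to\infty$, and so $T_*\ne0$. Along a further subsequence, $f_k/m_k\to f_*$, which is analytic on $D_L$ and satisfies

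$$f_*(\omega f_*-T_*)=0.$$

The function $T_*$ has a pole in $D_L$, and $\omega f_*$ has none. Since $D_L$ is connected, $f_*\equiv0$.

On a small circle about $1$ on which $T_*$ has no zeros or poles, we now have

$$f_k=\frac{\hat\omega_k}{2b_k+T_k-\omega_kf_k}=\frac{\hat\omega_k}{m_k(T_*+o(1))}\to0.$$

The maximum principle gives $f_k(1)\to0$, a contradiction. □

**Completion of the proof.** Choose $w_m\in\mathcal W(K)$ with $e^{-w_m(1)}\to\kappa^*(K)$. We construct blocks $A^{(m)}$ and vectors $y^{(m)}$ successively.

At stage $m$, let $A'$ and $y'$ be the direct sums of the earlier choices. The eigenvalues of $A'$ lie outside $K\cup\{1\}$. Choose an envelope $L_m$ that avoids them. We also arrange that the $L_m$ lie in the prescribed neighborhood and decrease to $K$.

Fix a number $d_m$ with $0<d_m\le2^{-m}$. Apply Lemmas 5.3 and 5.4 with $w_m$, $L_m$, $\delta=1/m$ and $\|y_k\|=d_m$. For a sufficiently large $k=k_m>k_{m-1}$, we obtain $A^{(m)}$ and $y^{(m)}$ such that the iteration formed from the first $m$ blocks satisfies

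$$\|r(\varepsilon_{2k_m}^{(0)})\|>e^{-2k_m(w_m(1)+2/m)}. \tag{5.17}$$

By the recursion in Lemma 5.1, the left side is a continuous function of the Gram matrix of $u_0,\dots,u_{2k_m}$. Later blocks change each entry of this matrix by at most $\max(1,C_0)^{4k_m}\sum_{i>m}d_i^2$. We can therefore choose the later $d_i$ so small that (5.17) remains true after all of them are added.

Put $A=\bigoplus A^{(m)}$, $b=\bigoplus y^{(m)}$ and $x_0=0$. By (i), $A$ is bounded. Near any point outside $K$, the resolvents of all but finitely many blocks are uniformly bounded. So $1\notin\sigma(A)$, and $\sigma(A)\setminus K$ consists of isolated eigenvalues of finite multiplicity lying in $L_1$.

By (ii), no nonzero polynomial in $A$ annihilates $u_0=b$. Hence the whole table exists. By (5.17), the upper limit in (3.3) is at least $\kappa^*(K)$. By (5.7) it is at most $2\alpha\beta$, which proves that $\kappa^*(K)$ is finite. Part (a) gives equality in (3.3). □

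### 5.5. Proof of Proposition 2.1

The matrix $A$ is invertible and $u_0$ is cyclic, so every $u_n$ is cyclic. Thus $[u_n,u_n]$ has poles of order $2N$ at both eigenvalues. If $\varepsilon_{2k}^{(n)}=s$, then (5.5) shows that $q[u_n,u_n]$ is a polynomial, and so $k\ge2N$. By Theorem 3.2, $\varepsilon_{4N}^{(0)}$ exists. By Theorem 3.3, it equals $s$.

Change variables to $\zeta=2(z-1)$ and

$$B=2(A-I)=(I+\rho S)\oplus(-I+\rho S).$$

The divisibility condition is unchanged, and we now form resolvents and brackets with $B$. Let $q(\zeta)$ be the monic polynomial of $\varepsilon_{4N-2}^{(0)}$. Put $u=u_0$, $h=q(B)u\ne0$ and $X=(\zeta^2-1)^N$. The residual is $h/q(0)$.

By (5.5),

$$X^2[h,h]/q=X^2\big(q^\sharp-q[u,u]+2[u,h]\big).$$

The right side is a polynomial, and the left side tends to $\|h\|^2$ at infinity. So both sides equal $\|h\|^2$. Setting $\zeta=0$ gives

$$q(0)=\|B^{-1}h\|^2/\|h\|^2\le(1-\rho)^{-2}. \tag{5.18}$$

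Let $m=X^2[u,u]$. Since $R(\zeta)h-q(\zeta)R(\zeta)u$ and $X(\zeta)R(\zeta)u$ are polynomials, $X^2[u,h]\equiv qm\pmod X$. Hence $qm\equiv\|h\|^2\pmod X$. Because $X(B)=0$, the matrix $m(B)$ is invertible and $h=\|h\|^2m(B)^{-1}u$. Therefore

$$\|h\|=1/\|m(B)^{-1}u\|. \tag{5.19}$$

We have

$$[u,u]=\sum_{i=0}^{N-1}\rho^{2i}\big\{(\zeta-1)^{-2i-2}+(\zeta+1)^{-2i-2}\big\},$$

and so

$$m(\pm1+\rho t)\equiv\rho^{2N-2}(2\pm\rho t)^{2N}(1-t^2)^{-1}\pmod{t^N}.$$

The two blocks of $m(B)^{-1}u$ thus consist of the first $N$ Taylor coefficients of

$$\rho^{2-2N}(1-t^2)(2\pm\rho t)^{-2N}.$$

On the circle $|t|=2/(3\rho)<1$ we have $|2\pm\rho t|\ge4/3$. Parseval's identity on this circle gives

$$\|m(B)^{-1}u\|\le2\sqrt2\,\rho^{-2N}(3\rho/2)^N(3/4)^{2N}=2\sqrt2\,\Big(\frac{27}{32\rho}\Big)^N.$$

Combining this with (5.18), (5.19) and $\|u\|=\sqrt2$ proves (2.3). □
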